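\documentclass[11pt]{article}
\usepackage[letterpaper,text={6.5in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Multi-Valued Consensus in Equilibrium with Private Inputs:\\
How Large Can the Coalition Be?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many rational agents may collude before multi-valued consensus has no equilibrium? Afek, Harel, Jacob-Fanani and Sulamy proved that $n-1$ out of $n$ are too many. We determine the threshold for independent uniform inputs on a fixed number $r\ge3$ of values. We assume that preferences do not depend on the inputs, and that a coalition chooses its deviation before the inputs are drawn and then communicates only over the network. The largest coalition that can be tolerated has size $(\tau_r+o(1))n$, where
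\[
\tau_3=\frac23,\qquad \tau_r=1-\frac{\ln(1-1/r)}{\ln(1-2/r)}\quad(r\ge4).
\]
The impossibility holds in every network. The matching protocol is randomized and takes one round in a synchronous complete network. Since $\tau_r>1/2$, it withstands a colluding majority for every $r$, once $n$ is large.

We also make the earlier impossibility quantitative for coalitions that pool their inputs before the run. For fixed $\delta>0$ and $\max\{r,(2/r+\delta)n\}\le t<n$, every protocol lets some such coalition of size $t$ gain $\Omega((1-2/r)^{n-t})$. In synchronous complete networks this is tight up to a constant factor.
\end{abstract}

\section{Introduction}

An agent that prefers one decision value to another may lie about its input to a consensus protocol, and several agents may coordinate their lies. A protocol is a \emph{$t$-resilient equilibrium} if no coalition of at most $t$ agents profits from deviating. Afek, Harel, Jacob-Fanani and Sulamy~\cite{AHJS} showed that resilience to $n-1$ agents is very restrictive: the inputs must be fair bits, $n$ must be odd, and the decision must be their XOR. In particular, consensus on $r\ge3$ values has no $(n-1)$-resilient equilibrium. They asked about coalitions of size $n-2$ or less, and conjectured that the obstacle persists even for a single cheater.

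The answer depends on what the coalition knows when the run starts. In the model stated in~\cite{AHJS}, members agree on a deviation beforehand and afterwards talk only over the links. The proofs there also let the coalition choose its lie as a function of its whole input vector. We call a coalition with this extra power \emph{informed}. Our main theorem concerns coalitions without it, in which each member starts out knowing only its own input. We treat informed coalitions separately.

The threshold comes from comparing two exponentially small quantities. Suppose that the inputs are uniform, $k$ agents are honest, and the coalition holds a fraction of the agents bounded away from $2/r$ from above. We show that validity then gives the coalition an influence of order at least $(1-2/r)^k$ on the decision. On the other hand, a coalition that falsely claims a value risks a decision on a value that nobody holds, and a given value is held by nobody with probability $(1-1/r)^n$. For $r\ge4$, equilibrium ends where the influence overtakes the risk.

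\subsection{Our Contributions}
The inputs are independent and identically distributed, their distribution is fixed as $n$ grows, and preferences do not depend on the inputs. Impossibility results hold in every network, and protocols are for the synchronous complete network.
\begin{description}
\item[(\S\ref{sec:nec})] For uniform inputs on $r\ge3$ values, a $t$-resilient equilibrium has $t\le\tau_rn+O(1)$. For every input distribution other than a fair bit, a constant fraction of the agents must be honest. For large $n$, this extends the impossibility results of~\cite{AHJS} on multi-valued and non-uniform inputs to coalitions that are smaller and are not informed.
\item[(\S\ref{sec:gain})] For uniform inputs, $r\ge3$ and $\max\{r,(2/r+\delta)n\}\le t<n$, the smallest gain to which a protocol can hold informed coalitions of size $t$ is $\Theta((1-2/r)^{n-t})$. For $t=n-1$ this excludes even approximate equilibria.
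\item[(\S\ref{sec:suff})] For uniform inputs and $r\ge3$, there is an exact equilibrium against coalitions of size $(\tau_r-o(1))n$ that are not informed. It decides each value with probability exactly $1/r$.
\end{description}
For example, $\tau_4=\log_2(3/2)\approx0.585$ and $\tau_5\approx0.563$, and $\tau_r\to1/2$ as $r\to\infty$. Thus for large $n$ there is no multi-valued equilibrium against $n-2$ agents, while the conjecture about a single cheater is false.

\subsection{Related Work}
Resilient equilibria were developed in~\cite{ADGH} and applied to leader election in~\cite{ADH}. We use the standard joint coin from that line of work, a sum of random numbers sent simultaneously. The XOR protocol is from~\cite{AGLS}. The closest work to ours is~\cite{AHJS}, together with its precursor~\cite{JH}. From~\cite{AHJS} we take the basic deviation, in which the coalition runs the protocol faithfully on false inputs. Rational consensus with crashes is studied in~\cite{BCZ,HV}, and fair consensus in the gossip model in~\cite{CGPS}.

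Benjamini, Gurel-Gurevich and Peled~\cite[Theorem~27]{BGP} proved that if $n$ bits of mean $p\le1/2$ are $t$-wise independent and never all zero, then $t<2pn$. This already implies that a valid decision cannot be \emph{exactly} independent of every set of $2n/r$ or more inputs. Theorem~\ref{thm:bias} below is a quantitative form of that obstruction. Its proof uses symmetrization~\cite{MP} and a Krawtchouk test polynomial in the shape of Selberg's lower bound sieve~\cite{Sel}, a linear factor times a square. Our protocol uses $U$-statistics~\cite{Hoe}. We prove the facts we need about these tools.

\section{Model}\label{sec:model}

There is a set $V$ of $n$ agents in a message-passing network. Agent $i$ has an input $X_i\in[r]=\{0,\dots,r-1\}$, where $r\ge2$. The inputs are independent, with a common distribution $\mu$ of full support. An outcome is \emph{legal} if all agents decide on one value and that value is the true input of some agent. Any other outcome, including an abort, is \emph{erroneous}. A \emph{consensus protocol} may be randomized, and has a legal outcome with probability one when everybody follows it.

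In a synchronous network, the messages of a round are sent before any of them is received. In an asynchronous network we fix a scheduler, which may depend on the inputs only through the agents' behavior.

Agent $i$ has utility $u_i(v)$ for a legal outcome with decision $v$, where $u_i$ does not depend on the inputs. We assume \emph{solution preference}: an erroneous outcome is worth at most $\min_vu_i(v)$. An agent \emph{prefers $v$} if its utility is $1$ for a legal decision $v$ and $0$ otherwise, as in~\cite{AHJS}. Our impossibility proofs use only these utilities.

\subsection{Coalitions}
A coalition $C$ fixes a joint deviation, and may share random coins, before the inputs are drawn. Each member then sees its own input and the messages it receives.

\begin{definition}[$t$-resilient Equilibrium]\label{def:eq}
Let $1\le t<n$. A consensus protocol is a $t$-resilient equilibrium if, for all utilities as above, no coalition of at most $t$ agents has a deviation that raises the expected utility of all its members while the other agents follow the protocol. The expectation is over all inputs and coins.
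\end{definition}

In an \emph{informed} coalition, all members learn $X_C=(X_i)_{i\in C}$ before the run, and expectations are conditioned on $X_C$. For a single agent the two notions give the same equilibria. Coalitions are not informed unless we say so.

\subsection{Notations}
\begin{itemize}
\item $p=\min_v\mu(v)$, $q=1-p$ and $\beta=1-2p$. Thus $\beta>0$ unless $\mu$ is a fair bit.
\item $k=n-t$ is the number of honest agents.
\item $N_v(x)$ is the number of entries of the vector $x$ that equal $v$.
\item A \emph{rule} $g$ assigns to each $x\in[r]^n$ a probability vector $(g_v(x))_{v\in[r]}$, with $g_v(x)=0$ whenever $N_v(x)=0$. Every consensus protocol has a rule: $g_v(x)$ is its probability of deciding $v$ on input $x$.
\item $\pi_v=\E\,g_v(X)$, and $H_{C,v}(y)=\E[g_v(X)\mid X_C=y]$.
\item The \emph{bias} $\eps_t(g)$ is the maximum of $|H_{C,v}(y)-\pi_v|$ over all $v$, all $C$ of size $t$, and all $y\in[r]^C$.
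\end{itemize}

\subsection{From Rules to Protocols}
Let $g$ be a rule whose values are rational, with common denominator $K$. The protocol $\Phi_g$ for the synchronous complete network is as follows.
\begin{enumerate}
\item Send your input and a uniform element of $\mathbb Z_K$ to every agent, including yourself.
\item Replace every missing or malformed message by $(0,0)$. Let $y$ be the vector of reported inputs, and let $c\in\{0,\dots,K-1\}$ be the sum of the reported elements modulo $K$.
\item Decide the least $v$ such that $c<K(g_0(y)+\dots+g_v(y))$.
\end{enumerate}
This is a consensus protocol with rule $g$.

Suppose that $C\ne V$ deviates, possibly by sending different messages to different agents. Fix an honest agent, and let $Y$ be its vector of reported inputs. Its own random element makes its $c$ uniform and independent of $(X,Y)$. A legal decision $v$ requires this agent to decide $v$, so
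\begin{equation}\label{eq:impl}
\Pr[\text{legal decision }v]\le\E\big[g_v(Y)\,\one[N_v(X)\ge1]\big].
\end{equation}
Here $Y_i=X_i$ for $i\notin C$, and $Y_C$ is independent of the honest inputs. All this also holds for informed coalitions, conditionally on $X_C$. If $C$ is not informed, more is true: once its coins are fixed, $Y_i=f_i(X_i)$ for some maps $f_i:[r]\to[r]$.

\section{Necessary Conditions for $t$-resilient Consensus}\label{sec:nec}

\begin{theorem}\label{thm:nec}
Fix $\mu$ and let $n$ be sufficiently large. If some network of $n$ agents has a $t$-resilient equilibrium for consensus, then:
\begin{enumerate}
\item $t\le\tau_rn+O(1)$, if $\mu$ is uniform and $r\ge4$;
\item $t<2n/3+2$, if $\mu$ is uniform and $r=3$;
\item $t<(1-c)n$ for a constant $c=c(\mu)>0$, if $\mu$ is not a fair bit.
\end{enumerate}
\end{theorem}

\begin{corollary}
For fixed $\mu$ and large $n$, there is no $(n-2)$-resilient equilibrium for multi-valued consensus, or for binary consensus with non-uniform inputs.
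\end{corollary}

\subsection{Influence Versus Risk}
Theorem~\ref{thm:nec} follows from two opposing bounds on the bias, which are proved in Section~\ref{sec:necproofs}.

\begin{lemma}\label{lem:risk}
The rule of a $t$-resilient equilibrium satisfies $\eps_t(g)\le(r-1)q^n$.
\end{lemma}

\begin{theorem}\label{thm:bias}
Let $\mu(w)=p<1/2$, $1\le t<n$, $M=\lceil t/2\rceil$ and $B\sim\mathrm{Bin}(n,p)$. If $M>np$, then every rule satisfies
\[
\eps_t(g)\ge\kappa\,\pi_w\,\beta^{k},\qquad\text{where}\quad
\kappa=\frac{M-np}{\E|M-B|}\ge\frac{M-np}{M-np+\sqrt n}.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Write $\eps=\eps_t(g)$. If $\mu$ is uniform, we may choose $w$ with $\pi_w\ge1/r$. When $M>np$, the two bounds then give
\begin{equation}\label{eq:compare}
\kappa\beta^k\le r^2q^n.
\end{equation}

Let $r\ge4$. Since $\beta<q^2$, we have $\tau_r=1-\ln q/\ln\beta>1/2\ge2p$. So if $t\ge\tau_rn$, then $M-np=\Omega(n)$ and $\kappa\ge1/2$. Taking logarithms in~\eqref{eq:compare} gives $k\ge n\ln q/\ln\beta-O(1)$, which is part~1.

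Let $r=3$ and suppose that $t\ge2n/3+2$. Then $\kappa\ge1/(1+\sqrt n)$ and $\beta^k\ge3^{-n/3}$. As $3^{-1/3}>2/3=q$, this contradicts~\eqref{eq:compare} for large $n$.

For part~3, choose $0<c<\beta$ with $(p\beta)^c>q$, and suppose that $k\le cn$. Again $\kappa\ge1/2$ for large $n$. Let $\mu(w)=p$. Validity gives $H_{C,w}(w,\dots,w)\ge p^k$, so $\pi_w\ge p^k-\eps$. By Theorem~\ref{thm:bias}, $\eps\ge(p^k-\eps)\beta^k/2$. Hence $\eps\ge(p\beta)^k/3\ge(p\beta)^{cn}/3$, which contradicts Lemma~\ref{lem:risk} for large $n$.
\end{proof}

\subsection{Proving Lemma~\ref{lem:risk} and Theorem~\ref{thm:bias}}\label{sec:necproofs}

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Let all members of $C$ prefer $v$. Suppose that they ignore their inputs and follow the protocol with a fixed input vector $y$. All agents then decide $v$ with probability $H_{C,v}(y)$. Such an outcome is legal unless no true input is $v$, an event of probability at most $q^n$. Equilibrium therefore requires $H_{C,v}(y)-\pi_v\le q^n$ for every $v$. These $r$ differences sum to zero, so each is also at least $-(r-1)q^n$.
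\end{proof}

We write $(j)_l=j(j-1)\cdots(j-l+1)$. For a polynomial or power series $R$, we write $R_j$ or $[z^j]R$ for its coefficients, and $\|R\|_1=\sum_j|R_j|$. If $P(j)=\sum_{l\le t}c_l\,(j)_l$ is a polynomial of degree at most $t$, then
\begin{equation}\label{eq:factor}
R(z):=\E[P(B)z^B]=\sum_{l\le t}c_l\,(n)_l\,(pz)^l(q+pz)^{n-l}=(q+pz)^kS(z)
\end{equation}
for a polynomial $S$ of degree at most $t$.

\begin{lemma}\label{lem:test}
Let $h(j)=\E[g_w(X)\mid N_w(X)=j]$. For every polynomial $P$ of degree at most $t$,
\[
\big|\E[P(B)(h(B)-\pi_w)]\big|\le\eps_t(g)\,\beta^{-k}\,\E|P(B)|.
\]
\end{lemma}
\begin{proof}
For $0\le i\le t$ put $U(i)=\E\,h(i+B')-\pi_w$, where $B'\sim\mathrm{Bin}(k,p)$. Choose $C$ uniformly among the sets of size $t$. Give the value $w$ to $i$ uniformly chosen members, give the other members independent values from $\mu$ conditioned to differ from $w$, and draw the honest inputs from $\mu$. Given that it contains $j$ copies of $w$, this vector has the law of $X$ given $N_w(X)=j$. So $U(i)$ is an average of numbers $H_{C,w}(y)-\pi_w$, and $|U(i)|\le\eps_t(g)$.

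By~\eqref{eq:factor},
\[
\E[P(B)(h(B)-\pi_w)]=\sum_jR_j\,(h(j)-\pi_w)=\sum_{i=0}^tS_i\,U(i).
\]
The power series $(q+pz)^{-k}$ has norm $(q-p)^{-k}=\beta^{-k}$. Hence $\|S\|_1\le\beta^{-k}\|R\|_1=\beta^{-k}\E|P(B)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Define
\[
A(j)=[z^{M-1}]\,(1-z)^{j-2}(1+pz/q)^{n-j},\qquad P(j)=(j-1)A(j)^2.
\]
By the binomial series, $A$ is a polynomial of degree at most $M-1$, so $\deg P\le2M-1\le t$. Also
\begin{equation}\label{eq:A0}
q^nA(0)=\sum_{i<M}(M-i)\binom nip^iq^{n-i}=\E\max(M-B,0)>0.
\end{equation}
Since $p(1-z)+q(1+pz/q)=1$,
\[
\E[(B)_l\,A(B)]=(n)_l\,p^l\,[z^{M-1}](1-z)^{l-2}=
\begin{cases}M&l=0,\\ np&l=1,\\ 0&2\le l\le M.\end{cases}
\]
Expand $(j-1)A(j)$ in the basis $(j)_0,\dots,(j)_M$. Its values at $0$ and $1$ show that the first two coefficients are $-A(0)$ and $A(0)$. Therefore
\[
\E P(B)=-A(0)(M-np).
\]
Among the integers $j\ge0$, the polynomial $P$ is negative only at $0$. So, by~\eqref{eq:A0},
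\[
\E|P(B)|=\E P(B)+2q^nA(0)^2=A(0)\,\E|M-B|.
\]
Validity gives $h(0)=0$, and hence $\E[P(B)h(B)]\ge0$. Lemma~\ref{lem:test} now yields
\[
\pi_wA(0)(M-np)\le\eps_t(g)\,\beta^{-k}A(0)\,\E|M-B|,
\]
as claimed. The bound on $\kappa$ follows from $\E|B-np|\le\sqrt n$.
\end{proof}

\section{The Gain of an Informed Coalition}\label{sec:gain}

The \emph{$t$-gain} of a protocol is the supremum of the increases in expected utility that an informed coalition of size $t$ can obtain when all its members prefer the same value. The supremum ranges over the coalition, its inputs, the value and the deviation.

\begin{theorem}\label{thm:gain}
Let $\mu$ be uniform on $r\ge3$ values, let $\delta>0$, and let $\max\{r,(2/r+\delta)n\}\le t<n$. In every network, every consensus protocol has $t$-gain at least
\[
\frac{\delta}{(2+\delta)r^2}\Big(1-\frac2r\Big)^{n-t}.
\]
In the synchronous complete network, there is a protocol with $t$-gain at most $2^{2+r/2}(1-2/r)^{n-t-1}$.
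\end{theorem}

\begin{proof}
Let $\Gamma$ be the $t$-gain of a protocol with rule $g$. Consider a coalition $C$ whose true input vector $x$ contains every value. It can run the protocol on any false vector $y$ without endangering validity. Thus $H_{C,v}(y)-H_{C,v}(x)\le\Gamma$ for all $v$. These differences sum to zero, so they lie in $[-(r-1)\Gamma,\Gamma]$. Since $\pi_v$ is an average of the numbers $H_{C,v}(y)$, we get $\eps_t(g)\le r\Gamma$. Now apply Theorem~\ref{thm:bias} with $\pi_w\ge1/r$ and $\kappa\ge\delta/(2+\delta)$.

For the upper bound, ignore the last input if $n$ is even, so that an odd number of inputs remains. Decide uniformly among the values that occur an odd number of times. There is always such a value, so this is a rule. For $r=2$ it would be the XOR.

Each $g_v$ is a $[0,1]$-valued function of the $r$ parities, which we extend by zero to parity vectors of even weight. Its Fourier expansion is
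\[
g_v=\sum_{T\subseteq[r]}c_T\,(-1)^{\sum_{u\in T}N_u},
\]
and $\sum_T|c_T|\le2^{r/2}$ by Parseval and Cauchy--Schwarz. The terms $T=\varnothing$ and $T=[r]$ are constant. In the conditional expectation of any other term, each of at least $k-1$ honest inputs contributes a factor $1-2|T|/r$, of absolute value at most $\beta$. Hence $\eps_t(g)\le2^{1+r/2}\beta^{k-1}$. By~\eqref{eq:impl}, the $t$-gain of $\Phi_g$ is at most $2\eps_t(g)$.
\end{proof}

\section{The Threshold for Multi-Valued Consensus}\label{sec:suff}

We return to Definition~\ref{def:eq} and show that the first two bounds of Theorem~\ref{thm:nec} are asymptotically tight. In this section $\mu$ is uniform, so $p=1/r\le1/3$.

\begin{theorem}\label{thm:main}
Fix $r\ge3$ and $\alpha\in(0,1)$. Let the inputs be uniform, let $n$ be sufficiently large, and put $t=\lfloor\alpha n\rfloor$.
\begin{enumerate}
\item If $\alpha>\tau_r$, no network has a $t$-resilient equilibrium for consensus.
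\item If $\alpha<\tau_r$, the synchronous complete network has a one-round $t$-resilient equilibrium that decides each value with probability $1/r$. No deviation by at most $t$ agents raises the expected utility of even one agent.
\end{enumerate}
\end{theorem}

\subsection{Three Kinds of Lies}
A coalition that wants $v$ may invent copies of $v$, hide copies of $v$, or only relabel the other values. Only the first kind of lie risks an invalid decision $v$, so a small bias is not enough. We deter the second kind by adding a small amount of random dictatorship. The third kind we make exactly ineffective.

\begin{definition}
A rule $g$ is \emph{neutral} if, for each $v$, we have $\E\,g_v(Y)=p$ whenever $Y_1,\dots,Y_n$ are independent and $\Pr[Y_i=v]=p$ for all $i$. It is \emph{positive} if $g_v(x)\ge1/n$ whenever $N_v(x)\ge1$.
\end{definition}

The random dictator rule $N_v(x)/n$ has both properties, but its bias is large. The next lemma, proved in Section~\ref{sec:rule}, combines both properties with almost the best exponent that Theorem~\ref{thm:bias} allows for large coalitions.

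\begin{lemma}\label{lem:rule}
Fix a rational $\rho\in(0,1)$ and put $\gamma=\beta+p(1-\rho)$. For all large $n$ there is a neutral, positive rule $g$ with rational values such that $\eps_t(g)\le n^{O(1)}\gamma^{n-t}$ for all $t<n$. The implied constant depends only on $r$ and $\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part~1 follows from Theorem~\ref{thm:nec}. For part~2 it suffices to find a rule $g'$ with rational values such that in $\Phi_{g'}$, for every behavior of a coalition of size $t$,
\begin{equation}\label{eq:goal}
\Pr[\text{legal decision }v]\le p\qquad\text{for all }v.
\end{equation}
Indeed, equality must then hold when nobody deviates. After shifting $u_i$ so that $\min_vu_i(v)=0$, solution preference bounds the expected utility of agent $i$ by $p\sum_vu_i(v)$, which is its expected utility without deviation. Smaller coalitions are covered because some members may follow the protocol.

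For $r=3$, Appendix~\ref{app:three} gives a rule with bias zero and $\pi_v=p$, and~\eqref{eq:goal} follows from~\eqref{eq:impl}.

Let $r\ge4$. The condition $\alpha<\tau_r$ says that $\beta^{1-\alpha}<q$. Choose $\rho$ so close to $1$ that $\gamma^{1-\alpha}<q$, and take $g$ from Lemma~\ref{lem:rule}. Then $\eps:=\eps_t(g)\le q^ne^{-\Omega(n)}$, and $\pi_v=p$ by neutrality. Put
\[
\lambda=\frac{n\eps}{p},\qquad g'_v(x)=(1-\lambda)g_v(x)+\lambda\frac{N_v(x)}n.
\]
For large $n$ we have $\lambda\le1$, so $g'$ is a neutral, positive rule.

Fix $v$ and the coins of the coalition. In~\eqref{eq:impl} we then have $Y_i=f_i(X_i)$, where $f_i$ is the identity for honest $i$. The $Y_i$ are independent, and $\E\,g_v(Y)\le p+\eps$. There are three cases.

\emph{Some agent invents $v$.} That is, $f_i(a)=v$ for some $i$ and some $a\ne v$. With probability $pq^{n-1}$, we have $X_i=a$ and no true input is $v$. On this event $g'_v(Y)\ge1/n$. So the right side of~\eqref{eq:impl} is at most
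\[
p+\eps+\lambda-pq^{n-1}/n,
\]
which is less than $p$ for large $n$.

\emph{Nobody invents $v$, and some agent hides it.} That is, $f_i(v)\ne v$ for some $i$. Then $\E N_v(Y)\le(n-1)p$, so $\E\,g'_v(Y)\le p+\eps-\lambda p/n=p$.

\emph{Nobody invents or hides $v$.} Then $\Pr[Y_i=v]=p$ for all $i$, and $\E\,g'_v(Y)=p$ by neutrality.
\end{proof}

\subsection{Proving Lemma~\ref{lem:rule}}\label{sec:rule}
The rule is close to uniform when all values are frequent. When just one value $w$ is scarce, it gets probability about $p(1-(-\rho)^{N_w})$. This vanishes at $N_w=0$, and its oscillation is averaged out by the honest inputs. The other values must absorb that oscillation without losing neutrality or positivity. The polynomials below achieve this.

Put $\eta=p(1-\rho)/3$. Choose positive integers $L$ and $d$ with $r\rho^L\le1$ and $(1-p^3)^d\le\eta$, and let $m=2d+1$. These constants do not depend on $n$.

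\paragraph{The polynomials.}
For a probability vector $\nu$ on $[r]$ write $s_v=\nu_v-p$, so that $\sum_vs_v=0$. For each $w$ let $\sigma_w=\sum_{u\ne w}s_u^2$, and define
\[
Q^w_w=s_w,\qquad
Q^w_v=s_v(1-\sigma_w)^d-s_w\,s_v^2\,\frac{1-(1-\sigma_w)^d}{\sigma_w}\quad(v\ne w).
\]
Each $Q^w_v$ is a polynomial in $s_0,\dots,s_{r-1}$ of degree at most $m$, and is divisible by $s_v$. Since $\sum_{v\ne w}s_v=-s_w$,
\begin{equation}\label{eq:sumQ}
\sum_vQ^w_v(\nu)=0\quad\text{for every probability vector }\nu.
\end{equation}
If $\nu_w=0$, then $s_w=-p$ and $\sum_{u\ne w}s_u=p$. Hence $\sigma_w\ge p^2/(r-1)\ge p^3$, while $\sigma_w\le\sum_u\nu_u^2-p\le1$. It follows that
\begin{equation}\label{eq:face}
\nu_w=0\quad\Longrightarrow\quad Q^w_w=-p\quad\text{and}\quad-\eta\le Q^w_v\le p+\eta\ \ (v\ne w).
\end{equation}

\paragraph{Their estimators.}
With a monomial $s_{v_1}\cdots s_{v_l}$, where $l\le m$, associate the function $\prod_{a=1}^l(\one[y_a=v_a]-p)$ of $y\in[r]^m$, averaged over all orderings of the coordinates. Extend this linearly to a map $Q\mapsto\widehat Q$. Then $\widehat Q$ is symmetric, and its mean on $m$ independent samples from $\nu$ is $Q(\nu)$.

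The mean of a symmetric function is a homogeneous polynomial in $\nu$ whose coefficients are positive multiples of the function's values. If the mean vanishes for all probability vectors $\nu$, the function is therefore zero. So~\eqref{eq:sumQ} gives $\sum_v\widehat Q^w_v=0$, and likewise $\sum_v\widehat s_v=0$.

\paragraph{The rule.}
For a vector $z$ of any length, define
\begin{align*}
a_w(z)&=(-\rho)^{N_w(z)}\;\one[N_u(z)>L\text{ for all }u\ne w],\\
\theta(z)&=\one[N_w(z)=0\text{ and }N_u(z)\le L\text{ for some distinct }w,u].
\end{align*}
If $\theta(z)=1$, then all the $a_w(z)$ vanish. Let $J$ be a uniformly random set of $m$ agents, and let $x_{-J}$ denote the inputs outside $J$. Set
\begin{equation}\label{eq:rule}
g_v(x)=p+\E_J\Big[\theta(x_{-J})\,\widehat s_v(x_J)+\sum_wa_w(x_{-J})\,\widehat Q^w_v(x_J)\Big].
\end{equation}
These values are rational, and $\sum_vg_v(x)=1$. It remains to check four properties.

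\paragraph{Validity.}
Suppose that $N_v(x)=0$, and fix $J$. If another value occurs at most $L$ times in $x_{-J}$, then $\theta=1$ and all $a_w$ vanish. Otherwise $\theta=0$, $a_v=1$ and the other $a_w$ vanish. In both cases the bracket in~\eqref{eq:rule} equals $\widehat s_v(x_J)=-p$. So $g_v(x)=0$.

\paragraph{Positivity.}
If $\theta(x)=1$, then $\theta(x_{-J})=1$ for every $J$, and $g_v(x)=N_v(x)/n$.

Now let $\theta(x)=0$, and put $\nu_u=N_u(x)/n$. We claim that, uniformly in $x$,
\begin{equation}\label{eq:approx}
g_v(x)=p+\sum_wa_w(x)\,Q^w_v(\nu)+O(1/n).
\end{equation}
With probability $1-O(1/n)$, the set $J$ avoids all values that occur at most $L+m$ times in $x$. In that case, removing $J$ changes neither $\theta$ nor the indicators in the $a_w$. The factor $(-\rho)^{N_w}$ changes with probability at most $mN_w(x)/n$, and by at most $2\rho^{N_w(x)-m}$. Since $j\rho^j$ is bounded, its expected absolute change is $O(1/n)$. Finally, $\E_J\widehat Q^w_v(x_J)=Q^w_v(\nu)+O(1/n)$, because $m$ samples drawn with replacement are distinct with probability $1-O(1/n)$. This proves~\eqref{eq:approx}.

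If some value $w$ is absent from $x$, then all others occur more than $L$ times. Thus $a_w(x)=1$ and the other $a_u(x)$ vanish. By~\eqref{eq:face}, $g_v(x)\ge p-\eta-O(1/n)$ for all $v\ne w$.

If every value is present, then $\sum_w|a_w(x)|\le\rho$. Indeed, if some value $u$ occurs at most $L$ times, only $a_u$ can be nonzero, and otherwise the sum is at most $r\rho^{L+1}$. Polynomials are Lipschitz on the simplex, so~\eqref{eq:face} gives $|Q^w_v(\nu)|\le p+\eta+O(N_w(x)/n)$. Using again that $j\rho^j$ is bounded,
\[
g_v(x)\ge p-\rho(p+\eta)-O(1/n)\ge2\eta-O(1/n).
\]
For large $n$, then, $g$ is a rule and is positive.

\paragraph{Neutrality.}
Let the $Y_i$ be independent with $\Pr[Y_i=v]=p$, and fix $J$. Every monomial of $s_v$ and of $Q^w_v$ contains $s_v$. Its estimator is thus an average of products of independent factors, and in each product one factor has mean zero. So $\widehat s_v(Y_J)$ and $\widehat Q^w_v(Y_J)$ have mean zero. They are independent of $Y_{-J}$, and~\eqref{eq:rule} gives $\E\,g_v(Y)=p$. In particular $\pi_v=p$.

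\paragraph{Bias.}
Fix $C$, $J$ and the inputs in $C\cup J$. At least $k-m$ inputs remain free. The estimators are bounded, so it suffices to bound $\E\,\theta(X_{-J})$ and $|\E\,a_w(X_{-J})|$ by $n^{O(1)}\gamma^k$.

If $\theta=1$, some two values together occur at most $L$ times among the free inputs. This has probability at most $n^{O(1)}\beta^k\le n^{O(1)}\gamma^k$.

For $a_w$, inclusion--exclusion gives
\[
a_w=\sum_{T\subseteq[r]\setminus\{w\}}(-1)^{|T|}\,(-\rho)^{N_w}\,\one[N_u\le L\text{ for all }u\in T].
\]
Split the expectation of each term according to which free inputs lie in $T$ and what their values are. At most $rL$ of them do, so there are $n^{O(1)}$ cases. In each case, every other free input contributes the factor
\[
\E\big[(-\rho)^{\one[X_i=w]}\,\one[X_i\notin T]\big]=q-|T|p-p\rho.
\]
This lies between $-p\rho$ and $q-p\rho=\gamma$. As $q\ge2p$, its absolute value is at most $\gamma$. Each case therefore contributes at most $\gamma^{k-m-rL}$ in absolute value. This completes the proof of Lemma~\ref{lem:rule}.\qed

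\section{Discussion}

The separation between binary and multi-valued consensus found in~\cite{AHJS} is wider than one agent. With fair bits and odd $n$, one honest agent suffices. With three or more values, a constant fraction must be honest. Yet for uniform inputs that fraction can be less than one half, however many values there are.

The privacy of the inputs matters for the last statement. By Theorem~\ref{thm:gain}, informed coalitions break exact equilibrium at any fraction above $2/r$, and $2/r<\tau_r$ for $r\ge4$. In either setting, the gains and risks that decide the question are exponentially small in $n$.

The following questions remain.
\begin{itemize}
\item Under Definition~\ref{def:eq}, what is the threshold for non-uniform inputs? We prove only that it is bounded away from $n$.
\item For $r\ge4$, can the $o(n)$ gap between the protocol and the bound $\tau_rn+O(1)$ be closed?
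\item What happens when $r$ grows with $n$?
\end{itemize}

\appendix
\section{Three Values}\label{app:three}

For $r=3$, the construction of Section~\ref{sec:suff} reaches only the fraction $1-\ln(2/3)/\ln(1/3)\approx0.631$. A rule with no bias at all covers the range up to $2/3$.

\begin{lemma}
Let $\mu$ be uniform on three values, let $\alpha<2/3$ and $t=\lfloor\alpha n\rfloor$. For large $n$ there is a rule with rational values, $\pi_v=1/3$ for all $v$, and $\eps_t(g)=0$.
\end{lemma}

\begin{proof}
\emph{Step 1.} We find $\varphi:\{0,\dots,n\}\to\mathbb Q$ with $\varphi(0)=1$ and $|\varphi(j)|\le1/20$ for $j\ge1$, such that for $B\sim\mathrm{Bin}(n,1/3)$,
\begin{equation}\label{eq:orth}
\E[\varphi(B)P(B)]=0\quad\text{whenever }\deg P\le t.
\end{equation}
By~\eqref{eq:factor}, the polynomial $R(z)=\E[P(B)z^B]$ has degree at most $n$ and vanishes to order at least $k$ at $-2$. For $c\in(0,1)$ write $\psi_c(\zeta)=(c-\zeta)/(1-c\zeta)$, which has modulus one on the unit circle. Take $a\in(0,1)$ and $b=3a/(2+a^2)$. Then $a<b<1$ and $\psi_b(a)=a/2$. The function
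\[
F(\zeta)=R\Big(-\frac{\zeta}{\psi_b(\zeta)}\Big)\frac{\psi_b(\zeta)^n}{\psi_a(\zeta)^k}
\]
has removable singularities at $a$ and $b$, so it is holomorphic on the closed unit disc. On the circle, $|F|\le\|R\|_1$. The maximum principle at $\zeta=0$ gives
\[
|R_0|\le\frac{a^k}{b^n}\|R\|_1\le\Big(\frac{2+a^2}{3}\,a^{-\alpha}\Big)^n\|R\|_1.
\]
At $a=1$ the base equals $1$ and has derivative $2/3-\alpha>0$. Fix $a$ slightly below $1$, so that the base is less than $1$. For large $n$ we get $|R_0|\le\frac1{20}\sum_{j\ge1}|R_j|$ for every $P$.

Thus $(R_1,\dots,R_n)\mapsto-R_0$ is a well-defined linear functional of norm at most $1/20$ on a subspace of $\ell_1^n$. By the Hahn--Banach theorem it has the form $\sum_{j\ge1}\varphi(j)R_j$ with $|\varphi(j)|\le1/20$, which is~\eqref{eq:orth}. All conditions on $\varphi$ are linear equations and inequalities with rational coefficients, so there is a rational solution.

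\emph{Step 2.} Call a function $f$ on $[3]^n$ \emph{invisible} if $\E[f(X)\mid X_C]=0$ for all $|C|\le t$. Given a function $e$ on the vectors that avoid $w$, put
\[
(\mathcal T_we)(x)=\varphi(N_w(x))\,\E\,e(\tilde x),
\]
where $\tilde x$ replaces each copy of $w$ in $x$ by an independent uniform value other than $w$. Then $\mathcal T_we=e$ on the vectors that avoid $w$, and $|\mathcal T_we|\le\|e\|_\infty/20$ elsewhere.

This function is invisible. To see it, generate $X$ from independent bits $\xi_i$ of mean $1/3$ and an independent uniform $Z\in([3]\setminus\{w\})^n$, taking $X_i=w$ if $\xi_i=1$ and $X_i=Z_i$ otherwise. For any function $G$,
\[
\E[(\mathcal T_we)(X)\,G(X_C)]=\E\Big[e(Z)\,\varphi\Big(\sum_i\xi_i\Big)G(X_C)\Big].
\]
For fixed $Z$, the quantity $G(X_C)$ is a multilinear polynomial of degree at most $t$ in $\xi$. Given $\sum_i\xi_i=j$, a product of $l$ distinct bits has mean $(j)_l/(n)_l$. So the expectation vanishes by~\eqref{eq:orth}.

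\emph{Step 3.} Let $\Omega$ be the set of vectors from which some value is absent. For a function $e$ on $\Omega$, let $e_w$ equal $e$ on the vectors whose least absent value is $w$, and zero elsewhere. Put $\mathcal Te=\sum_w\mathcal T_we_w$. This function is invisible. It is within $\frac3{20}\|e\|_\infty$ of $e$ on $\Omega$, and within $\frac3{20}\|e\|_\infty$ of zero off $\Omega$. Hence the linear map $e\mapsto(\mathcal Te)|_\Omega$ is invertible, and its inverse has rational entries and norm at most $20/17$.

Choose $e^{(v)}$ so that $\mathcal Te^{(v)}=N_v/n-1/3$ on $\Omega$, and set $g_v=1/3+\mathcal Te^{(v)}$. By linearity, $\sum_vg_v=1$. On $\Omega$ we have $g_v=N_v/n$, and off $\Omega$ we have $g_v\ge1/3-3/17>0$. So $g$ is a rule, and invisibility gives $\pi_v=1/3$ and $\eps_t(g)=0$.
\end{proof}

\end{document}
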